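# Decentralized Online Integer Programming with Privacy for Each Agent's Entire History

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who divide $K$ units of a resource in each of $T$ iterations before their objective functions are revealed. Each agent takes at most $N$ units. We require $(\varepsilon,\delta)$-differential privacy for an agent's whole sequence of objectives against the coalition of all other agents. Composing one-shot private algorithms retains $\tilde O(K\sqrt T)$ regret at the cost of about $N\sqrt T/\varepsilon$ spare units. We show that $\tilde O(N/\varepsilon)$ spare units suffice. Up to logarithms, this is what a single private allocation needs. Without spare units, the minimax regret is $\tilde\Theta(K\sqrt T+T\min\{K,N/\varepsilon\})$. The allocations are integral and feasible at every iteration. The results need no concavity and hold for any fixed number of coupling constraints.

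## 1 Introduction

Agents who share a resource often prefer not to disclose what it is worth to them. This concern led Karabulut, Ahmed and Nemhauser [13] to decentralized online integer programming, where each agent keeps its own optimization problem and only the resource allocation is coordinated. They obtain $O(\sqrt T)$ regret for discretely concave agents, but give no formal privacy guarantee. In its basic form their protocol publishes every fractional share, from which each agent's current marginal value can be computed.

We ask what it costs to keep this information hidden. The difficulty is that the same agents take part in every iteration. An advertiser who competes for slots every day affects what its competitors receive every day, and they can accumulate this evidence. Learning forces the allocation to react to the advertiser's values, and the capacity constraint forces the others' allocations to react too. One would therefore expect the cost of privacy per iteration to grow like a power of $T$. We prove that it grows at most polylogarithmically.

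## 2 Problem Definition

There are $m\ge2$ agents and $d$ resources with $K$ units each. Except in Section 5, $d$ is a fixed constant. A bundle is a vector $k\in\mathcal X=\{0,\dots,N\}^d$, where $1\le N\le K$, and $|k|$ is the sum of its coordinates. At iteration $t$, agent $i$ receives a bundle $K_i^t$ and then observes its objective function $z_i^t$. The functions are fixed in advance, and our only assumption is the normalization

$$0\le z_i^t(k)\le |k|\qquad\text{for all }k\in\mathcal X. \tag{1}$$

Thus $z_i^t(k)$ may be the optimal value of a local integer program of any structure with resource budget $k$. The setting of [13] has $d=1$ and concave $z_i^t$, with $N$ bounding the number of items an agent can use.

An algorithm has *reserve* $R\ge0$ if, with probability one,

$$\sum_{i=1}^mK_i^t\le (K+R)\mathbf 1\qquad\text{for all }t. \tag{2}$$

We use an inequality because under an equality the other agents would recover $K_i^t$ by subtraction. The expected regret is measured against the best fixed allocation that uses no reserve:

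$$\mathrm{Reg}(T)=\sup_z\Big\{\mathrm{OPT}-\mathbf E\sum_{t,i}z_i^t(K_i^t)\Big\},\qquad \mathrm{OPT}=\max\Big\{\sum_{t,i}z_i^t(k_i):\sum_ik_i\le K\mathbf 1\Big\}. \tag{3}$$

Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let $\mathcal V_{-i}$ be everything that the agents other than $i$ see during the run, including their random bits, all announcements and their allocations. An algorithm is *$(\varepsilon,\delta)$-private* if

$$\Pr_z[\mathcal V_{-i}\in\mathcal S]\le e^\varepsilon\Pr_{z'}[\mathcal V_{-i}\in\mathcal S]+\delta \tag{4}$$

for every $i$, every event $\mathcal S$, and all inputs $z,z'$ that differ only in agent $i$'s sequence $z_i^1,\dots,z_i^T$. All $T$ functions may differ. This is joint differential privacy in the sense of Kearns et al. [14], with the whole history as one record.

Our agents optimize locally and communicate through an *aggregator*. The aggregator receives only sums over all agents, as in the secure summation step of [13], and makes public announcements. It is trusted to keep the exact sums and its own random numbers secret. We assume exact real arithmetic.

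**Main result.** *Let $n=2mKT/(\varepsilon\delta)$. There is a number $R_0=O(N\ln^{d+4}(n)/\varepsilon)$ such that, for every $R\ge0$, some $(\varepsilon,\delta)$-private algorithm with reserve $R$ satisfies*

$$\mathrm{Reg}(T)=O\big(K\sqrt T\ln n+T\,(R_0-R)^+\big). \tag{5}$$

Section 3 gives the matching lower bounds. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln n$.

Hsu et al. [8, 9] and Huang and Zhu [10] study jointly private allocation for a single set of objectives. For a fixed number of resources, the best bounds [10] give up $\tilde O(N/\varepsilon)$ units of supply. The natural way to use such a method online is to update once in each of $B$ blocks and apply the composition theorem [4]. This leads to regret about $KT/\sqrt B$ with reserve about $N\sqrt B/\varepsilon$. The table compares this with (5), omitting logarithms and assuming $N/\varepsilon\le K$.

| | Blocks and composition | This paper |
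|---|---|---|
| Reserve for regret $K\sqrt T$ | $N\sqrt T/\varepsilon$ | $N/\varepsilon$ |
| Regret without reserve | $K\sqrt T+T\sqrt{KN/\varepsilon}$ | $K\sqrt T+TN/\varepsilon$ |

Huang and Zhu [10] and Yang et al. [17] also consider online allocation in which each user arrives once and is served once. Private online learning in the sense of Jain et al. [12] likewise protects the data of one iteration. In our problem the protected data influence all $T$ iterations.

Jain et al. [11] study counting the active members of a population over time while protecting each member's history. They show that the error must grow like $\sqrt w$ when members change status $w$ times, for $w$ up to about $T^{2/3}$. A general-purpose private counter therefore cannot monitor (2) accurately enough.

Our contribution rests on two constructions. The first is a no-regret learner whose squared movements, summed over all dyadic time scales, are polylogarithmic in $T$ on every input. The second is a randomized rounding that preserves marginals and capacities and can be repeated at almost no further cost in privacy.

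Section 3 proves the lower bounds. Section 4 describes the algorithm and proves (5). Section 5 treats an arbitrary number of divisible resources.

## 3 Private and Non-Private Algorithms

The following bounds hold even for a central planner who sees all the data and reveals only the allocations. Both arguments are of a standard type; compare [8, 10] for the first.

**Theorem 1.** *Suppose that $N$ divides $K$, $m\ge2K/N$ and $\delta\le\varepsilon/100$. Put $\mu=\min\{K,N/\varepsilon\}$.*

*(a) Every $(\varepsilon,\delta)$-private algorithm with reserve $R\le\mu/20$ has $\mathrm{Reg}(T)\ge T\mu/80$.*

*(b) Every algorithm with reserve $0$ has $\mathrm{Reg}(T)=\Omega(K\sqrt T)$.*

*Proof.* Only the first resource will have value. Let $q=K/N$ and $s=\min\{q,\lfloor1/\varepsilon\rfloor\}$, so that $sN\ge\mu/2$.

(a) In instance 0, agents $1,\dots,q$ always have objective $k_1/2$, and the others have objective zero. Instance 1 changes the objectives of agents $q+1,\dots,q+s$ to $k_1$. Let $U\ge0$ be $K$ minus the average number of units per iteration given to the first $q$ agents.

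The regret on instance 0 is $T\,\mathbf E[U]/2$. If $U>sN/2$ has probability at least $1/10$ there, the regret is at least $TsN/40$ and we are done. Otherwise, $s$ applications of (4) show that this event has probability at most $e^{s\varepsilon}(1/10+s\delta)<1/3$ on instance 1.

On instance 1 the regret per iteration is at least the expectation of

$$\frac{sN+U}2-\min\{sN,\,U+R\}.$$

This quantity is always at least $-R$, and it is at least $sN/4-R$ when $U\le sN/2$. Its expectation is therefore at least $sN/6-R\ge sN/15$.

(b) Give the first $2q$ agents objectives $c_i^tk_1$ with independent fair bits $c_i^t$, and give the others objective zero. Any algorithm earns at most $KT/2$ in expectation. Pair these agents and give $N$ units to the better member of each pair in hindsight. This earns $KT/2+\Omega(K\sqrt T)$ in expectation. □

Together with (5) and the trivial bound $\mathrm{OPT}\le dKT$, Theorem 1 shows that the minimax private regret without reserve is $\tilde\Theta(K\sqrt T+T\min\{K,N/\varepsilon\})$ in this range of parameters. When $N/\varepsilon\le K$, it also shows that sublinear regret requires reserve $\Omega(N/\varepsilon)$.

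## 4 A Decentralized Private Online Algorithm

### 4.1 Framework

Each agent maintains a probability distribution over bundles. Two tasks must be carried out privately:

(a) monitoring the expected total demand while the distributions change;

(b) drawing bundles from these distributions so that the realized demand stays close to its expectation.

**The local learner.** For an integer $s\ge1$, let $2^{\nu(s)}$ be the largest power of two dividing $s$, and let $s^-=s-2^{\nu(s)}$. The tree mechanism [2, 3] releases a sequence by adding noise to its increments from $s^-$ to $s$. With Gaussian noise, an agent's privacy loss is governed by the sum of squares of its own increments. We design a learner that keeps this sum small.

Let $w_k=\max\{1,|k|\}$ and $W=\max_kw_k$. We use the weighted relative entropy of Bubeck et al. [1],

$$D(p\|q)=\sum_{k\in\mathcal X}w_k\Big(p_k\ln\frac{p_k}{q_k}-p_k+q_k\Big).$$

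For $0<\beta\le\min\{1/e,1/|\mathcal X|\}$, let $\mathcal P$ be the set of probability vectors on $\mathcal X$ with all entries at least $\beta$. Let $p^0\in\mathcal P$ put mass $\beta$ on every nonzero bundle. Given a bound $S$ on the number of steps, put

$$J=\lfloor\log_2S\rfloor,\qquad A=(J+1)W\ln(1/\beta).$$

Every summand of $D$ is nonnegative, so $0\le D\le W\ln(1/\beta)$ on $\mathcal P\times\mathcal P$.

> Start epoch $0$ at $p^0$. During epoch $\ell$ the rate is $\eta_s=2^{-\ell}\eta$. At step $s$:
>
> 1. Receive a payoff vector $u^s$.
> 2. Set $\displaystyle p^s=\arg\max_{q\in\mathcal P}\Big\{\eta_s\langle u^s,q\rangle-\sum_{j=0}^{\nu(s)}D(q\|p^{s-2^j})\Big\}$.
> 3. Set $e_s=D(p^s\|p^{s^-})$. End the epoch if its values $e_s$ sum to at least $4A$.

Figure 1: The local learner.

Negative movement terms in regret bounds are familiar from learning in games [16], and mirror descent with several anchors is used by Esposito et al. [5] to handle delays. Here the dyadic anchors make movement at any time scale produce a gain over every fixed decision. That gain pays for halving the rate, which can happen only logarithmically often.

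**Theorem 2.** *Let $0<\eta\le1/4$, and let $u^1,\dots,u^{S'}$, with $S'\le S$, be any vectors satisfying $|u^s_k|\le w_k$. Then for every $b\in\mathcal P$,*

$$\sum_{s=1}^{S'}\Big(\langle u^s,b-p^{s-1}\rangle-2\eta\langle|u^s|,p^{s-1}\rangle\Big)\le\frac{(J+1)D(b\|p^0)}{\eta}, \tag{6}$$

*where $|u^s|$ is taken entrywise. Moreover,*

$$\sum_{s=1}^{S'}D(p^s\|p^{s^-})\le5(J+2)A. \tag{7}$$

*Proof.* Let $r_s$ be the summand in (6), and define

$$\Phi_s=\sum_{j=0}^JD\big(b\,\|\,p^{2^j\lfloor s/2^j\rfloor}\big)\in[0,A].$$

Between $s-1$ and $s$, term $j$ changes only if $j\le\nu(s)$, in which case its second argument changes from $p^{s-2^j}$ to $p^s$. The optimality condition in Line 2 and the three-point identity for Bregman divergences therefore give

$$\eta_s\langle u^s,b-p^s\rangle\le\Phi_{s-1}-\Phi_s-\sum_{j=0}^{\nu(s)}D(p^s\|p^{s-2^j}). \tag{8}$$

For $x,y>0$ and $|a|\le1$, Fenchel's inequality and $e^a-1-a\le a^2$ give

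$$a(x-y)\le x\ln(x/y)-x+y+ya^2.$$

Apply this with $x=p_k^s$, $y=p_k^{s-1}$ and $a=2\eta_su_k^s/w_k$. Multiplying by $w_k/2$ and summing over $k$ yields

$$\eta_s\langle u^s,p^s-p^{s-1}\rangle\le\tfrac12D(p^s\|p^{s-1})+2\eta_s^2\langle|u^s|,p^{s-1}\rangle.$$

Add this to (8). At least half of the term $j=\nu(s)$ survives, and $\eta_s\le\eta$, so

$$\eta_sr_s\le\Phi_{s-1}-\Phi_s-e_s/2. \tag{9}$$

Now sum (9) within epochs. Epoch $0$ contributes at most $\Phi_0/\eta$ to $\sum r_s$, and at most $(\Phi_0-2A)/\eta$ if it is completed. An epoch $\ell\ge1$ contributes at most $2^\ell A/\eta$, and at most $-2^\ell A/\eta$ if it is completed. If step $S'$ lies in epoch $0$, we have (6) at once. If it lies in epoch $\ell\ge1$, then

$$\eta\sum_sr_s\le\Phi_0-2A-(2^\ell-2)A+2^\ell A=\Phi_0,$$

which is again (6).

Finally, $r_s\ge-3W\ge-3A$. A completed epoch $\ell$ contributes at most $-2^\ell A/\eta$, so $2^\ell\le3\eta S\le S$ and $\ell\le J$. Thus there are at most $J+2$ epochs. Since $e_s\le A$, each contributes at most $5A$ to (7). □

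**Parameters.** From now on $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $d$. Let $L=C_0\ln n$. The constant $C_0$ also depends only on $d$, but it is chosen last, and the other constants in the proofs do not depend on it. Set

$$\eta=\frac L{\sqrt T},\qquad\beta=\frac1{mNT|\mathcal X|},\qquad S=\lceil Ln^2\rceil,\qquad\sigma=\frac{L^2}\varepsilon,\qquad\alpha=\frac{L^3}\varepsilon,$$

$$M=\lceil L^2\rceil,\qquad v=M^2L,\qquad\rho=\frac{L^{d+4}}{\sqrt\varepsilon},\qquad Q=\big\lceil L(nL^{2d+7})^{d/2}\big\rceil,\qquad R_0=N(\rho+2\alpha)+4.$$

Then $J=O(L)$ and $\ln(1/\beta)=O(\ln n)$.

A quantity is *negligible* if its absolute value is at most $C(nL)^Ce^{-cL}$. This property survives multiplication by a fixed polynomial in $n$ and $L$. By taking $C_0$ large, we can make a negligible quantity smaller than any prescribed inverse polynomial in $n$ and $L$.

We may assume $R\le R_0$. We may also assume $\eta\le1/4$ and

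$$\kappa:=K+R-R_0>0,$$

since otherwise allocating nothing already satisfies (5).

**The shared statistic.** For task (b), independent sampling can cause fluctuations of order $\sqrt{NK}$, which is too large. Dependent rounding removes them, but then the law of the others' bundles depends on agent $i$'s distribution, and repetition exposes that dependence.

We arrange that the dependence passes through one additive statistic, which the same tree noise can mask. For this we represent each distribution as a compound Poisson law with signed intensities. Signed approximations of this kind are classical [15].

For $p\in\mathcal P$ and $k\sim p$, write $X=k/N$ and $\tilde X=X-\mathbf EX$. Let $\varphi_p(\theta)=\mathbf Ee^{\iota\langle\theta,X\rangle}$, where $\iota^2=-1$. For complex $\theta$ with $\|\theta\|_\infty\le1/(3d)$, we have $|\varphi_p(\theta)-1|\le e^{1/3}-1<1/2$. Hence $\ln\varphi_p$ is analytic and bounded by $1$ there.

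Let $\mathcal B=[-1/(8d),1/(8d)]^d$. Fix an even smooth function $\chi:\mathbf R^d\to[0,1]$ that equals $1$ on $\mathcal B$, vanishes outside $2\mathcal B$, and has derivatives of order $r$ bounded by $C^{r+1}(r!)^2$. The usual cutoff built from $e^{-1/x}$ has these properties. Define $a_h(p)$ by the Fourier series

$$\chi(\theta)\ln\varphi_p(\theta)=\sum_{h\in\mathbf Z^d}a_h(p)e^{\iota\langle h,\theta\rangle},\qquad\theta\in[-\pi,\pi]^d, \tag{10}$$

where the left side is zero outside $2\mathcal B$. The coefficients are real because replacing $\theta$ by $-\theta$ conjugates the left side.

Let $H=\{h\in\mathbf Z^d:0<\|h\|_\infty\le M\}$ and $a(p)=(a_h(p))_{h\in H}$. The statistic that an agent contributes is

$$G(p)=(\mathbf EX,\ a(p))\in\mathbf R^d\times\mathbf R^H.$$

For any $\lambda\in\mathbf R^H$, define

$$\Psi_\lambda(\theta)=\sum_{h\in H}\lambda_h\big(e^{\iota\langle h,\theta\rangle}-1-\iota\langle h,\theta\rangle\big),\qquad\hat f_\lambda(y)=\frac1{(2\pi)^d}\int_{\mathcal B}e^{\Psi_\lambda(\theta)-v\|\theta\|_2^2/2-\iota\langle\theta,y\rangle}\,d\theta.$$

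The function $\hat f_\lambda$ is real and continuous, and it vanishes at infinity. When $\lambda\ge0$, $e^{\Psi_\lambda}$ is the characteristic function of

$$Z_\lambda=\sum_{h\in H}h\,(P_h-\lambda_h),$$

where the $P_h$ are independent Poisson variables with means $\lambda_h$. Let $U$ denote a Gaussian vector with law $\mathcal N(0,vI_d)$.

**Theorem 3.** *(a) For $p,q\in\mathcal P$, we have $\|G(p)-G(q)\|_2^2\le36d\,D(p\|q)/N$.*

*(b) Let $\lambda\ge0$, and let $I$ be a set of agents with distributions $p_i$. The density of the independent sum $\sum_{i\in I}\tilde X_i+Z_\lambda+U$ differs from $\hat f_{\lambda+\sum_{i\in I}a(p_i)}$ by a negligible amount, uniformly on $\mathbf R^d$.*

*Proof.* (a) Put $x=\sum_kw_k|p_k-q_k|$. The $k$-th summand of $D(p\|q)$ is at least $w_k(p_k-q_k)^2/(2(p_k+q_k))$. Cauchy–Schwarz therefore gives

$$x^2\le4W\,D(p\|q). \tag{11}$$

The two values of $\mathbf EX$ differ by at most $x/N$. On $2\mathcal B$ we have

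$$|\varphi_p(\theta)-\varphi_q(\theta)|=\Big|\sum_k(p_k-q_k)\big(e^{\iota\langle\theta,k\rangle/N}-1\big)\Big|\le x/N.$$

The logarithm is $2$-Lipschitz on the disc of radius $1/2$ about $1$. Parseval's identity then gives $\|a(p)-a(q)\|_2\le2x/N$. Hence $\|G(p)-G(q)\|_2\le3x/N$, and (a) follows from (11) and $W=dN$.

(b) By Cauchy's estimates and Leibniz's rule, the derivatives of order $r$ of the left side of (10) are at most $C^{r+1}(r!)^2$, uniformly in $p$. Integrating by parts $\lfloor c\|h\|_\infty^{1/2}\rfloor$ times gives

$$|a_h(p)|\le C\exp\big(-c\|h\|_\infty^{1/2}\big).$$

Evaluating (10) and its gradient at zero gives $\sum_ha_h(p)=0$ and $\sum_ha_h(p)h=\mathbf EX$, with both sums over $\mathbf Z^d$. Since $M\ge L^2$, it follows that $\Psi_{a(p)}(\theta)$ differs negligibly from $\ln\varphi_p(\theta)-\iota\langle\theta,\mathbf EX\rangle$ on $\mathcal B$.

Let $\psi$ be the characteristic function of the sum in (b). On $\mathcal B$, the integrand defining $\hat f_{\lambda+\sum a(p_i)}(y)$ is $\psi(\theta)e^{-\iota\langle\theta,y\rangle}$ times a factor negligibly different from $1$. Also $|\psi(\theta)|\le e^{-v\|\theta\|_2^2/2}$, which has negligible integral outside $\mathcal B$. Fourier inversion completes the proof. □

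### 4.2 The Proposed Algorithm

The aggregator draws independent vectors $g^1,\dots,g^S$ from $\mathcal N(0,\sigma^2I)$ on $\mathbf R^d\times\mathbf R^H$, and sets

$$\zeta^0=0,\qquad\zeta^s=\zeta^{s^-}+g^s.$$

Each coordinate of $\zeta^s$ has variance at most $(J+1)\sigma^2$. Since $\alpha=L\sigma$, the event

$$\mathcal E=\{\|\zeta^s\|_\infty\le\alpha\text{ for all }s\le S\}$$

fails with negligible probability.

The algorithm in Figure 2 has two kinds of steps. An *allocation step* serves one iteration of the online problem. A *correction step* takes place between iterations and gives the learners an artificial penalty for using an overloaded resource. Correction steps may be numerous, but (7) depends only polylogarithmically on their number.

> At step $s=1,\dots,S$, until all $T$ iterations have been served:
>
> 1. The aggregator announces $\sum_iG(p_i^{s-1})+\zeta^{s-1}$. Write this vector as $(\hat Y/N,\hat a)$.
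> 2. *Correction.* If $\hat Y_j>K+R-N(\rho+\alpha)$ for some resource $j$, take the first such $j$. Every agent sets $u_i^s(k)=-k_j$.
> 3. *Allocation.* Otherwise let $\Lambda=\alpha\mathbf 1+\hat a$. The aggregator secretly sets $\lambda_h=(\alpha+\zeta_h^{s-1})^+$ for $h\in H$. The next iteration $t$ is served by ***PickBundles*** with the distributions $p_i^{s-1}$. Agent $i$ observes $z_i^t$ and sets $u_i^s=z_i^t$.
> 4. Each agent computes $p_i^s$ with its own copy of the learner in Figure 1.
>
> In any iteration left unserved after step $S$, nothing is allocated.

Figure 2: The decentralized algorithm.

The subroutine in Figure 3 is a smoothed form of Hájek's rejective sampling [7]. Its new feature is the padding $Z_\lambda$, whose intensities carry the tree noise. We write $\tilde x_i(k)=k/N-\mathbf EX_i$.

> 1. Let $y^*$ maximize $\hat f_\Lambda$, with a fixed rule for ties. Agent $i$ computes the distribution
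> $$\pi_i(k)\ \propto\ p_i(k)\,\big(\hat f_{\Lambda-a(p_i)}(y^*-\tilde x_i(k))\big)^+.$$
> Use $y^*=0$ or $\pi_i=p_i$ if the respective object is undefined.
> 2. Perform up to $Q$ independent trials, each as follows.
>    - Agent $i$ draws $k_i\sim p_i$. With probability $\min\{1,p_i(k_i)/\pi_i(k_i)\}$ it sets $k_i'=k_i$. Otherwise it *redraws* $k_i'$ with probabilities proportional to $(p_i-\pi_i)^+$.
>    - The aggregator receives $\sum_i\tilde x_i(k_i)$ and $\sum_ik_i'$, and draws a fresh $Z_\lambda$. The trial *passes* with probability
> $$\exp\Big(-\frac1{2v}\Big\|\sum_i\tilde x_i(k_i)+Z_\lambda-y^*\Big\|_2^2\Big).$$
>    - If the trial passes and $\sum_ik_i'\le(K+R)\mathbf 1$, the aggregator announces "accept" and the bundles $k_i'$ are returned. Otherwise it announces "reject".
> 3. If every trial is rejected, return zero bundles.

Figure 3: The ***PickBundles*** subroutine.

Constraint (2) holds by construction. On $\mathcal E$, every call to the subroutine satisfies

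$$\lambda\in[0,2\alpha]^H,\qquad\Lambda=\lambda+\sum_ia(p_i),\qquad\sum_i\mathbf E_{p_i}[k]\le(K+R-N\rho)\mathbf 1. \tag{12}$$

**Theorem 4.** *Assume (12).*

*(a) The probability that a given trial passes but violates the capacity is negligible.*

*(b) The law of the bundle returned to agent $i$ is within negligible total variation distance of $p_i$.*

*Proof.* Let $V=\sum_i\tilde X_i+Z_\lambda+U$, with density $f$ and covariance matrix $\Gamma\succeq vI_d$. Let $f_i$ be the density of $V-\tilde X_i$. Put

$$F=(\det\Gamma)^{-1/2},\qquad\|x\|_*^2=x^{\mathsf T}\Gamma^{-1}x,\qquad\tau_i=\mathbf E\|\tilde X_i\|_*^2.$$

Taking the trace of $\Gamma^{-1}(\Gamma-vI_d)$ gives

$$\sum_i\tau_i+\sum_h\lambda_h\|h\|_*^2\le d. \tag{13}$$

Each coordinate of $Z_\lambda$ has variance at most $2\alpha M^2|H|=O(L^{2d+7}/\varepsilon)$. Thus $\operatorname{tr}\Gamma=O(nL^{2d+7})$, so $1/F$ is polynomially bounded and $QF\ge cL$.

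*Curvature of the densities.* Suppose $\|\theta\|_\infty\le1/(dM)$. With $X_i'$ an independent copy of $X_i$, we have

$$|\varphi_{p_i}(\theta)|^2=\mathbf E\cos\langle\theta,X_i-X_i'\rangle,\qquad\operatorname{Re}\Psi_\lambda(\theta)=-\sum_h\lambda_h(1-\cos\langle h,\theta\rangle).$$

All arguments of the cosines lie in $[-1,1]$, where $1-\cos x\ge x^2/3$. Hence the characteristic function of $V$ has modulus at most $\exp(-\theta^{\mathsf T}\Gamma\theta/3)$. The covariance of $\tilde X_i$ is at most $dI_d\preceq\Gamma/2$, so the corresponding bound for $V-\tilde X_i$ is $\exp(-\theta^{\mathsf T}\Gamma\theta/6)$.

For all other $\theta$, both moduli are at most $e^{-v\|\theta\|_2^2/2}$. Because $v=M^2L$, the integral of $\|\theta\|_2^2$ times this bound over those $\theta$ is negligible. Differentiating the inversion formula twice now gives, for all $x$ and $y$,

$$|x^{\mathsf T}\nabla^2f(y)x|\le CF\|x\|_*^2,\qquad|x^{\mathsf T}\nabla^2f_i(y)x|\le CF\|x\|_*^2. \tag{14}$$

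*Flatness near $y^*$.* By Markov's inequality, $V$ lies in the ellipsoid $\|y\|_*^2\le2d$ with probability at least $1/2$. This ellipsoid has volume $C/F$, so $\sup f\ge cF$. By Theorem 3(b), $\hat f_\Lambda$ has a maximizer, and $f(y^*)\ge\sup f-\xi$ for a negligible $\xi\ge0$. In particular, $f(y^*)\ge cF$.

Each of the two differences $f(y^*\pm x)-f(y^*)$ is at most $\xi$. By (14), their sum is at least $-CF\|x\|_*^2$. Therefore

$$|f(y^*+x)-f(y^*)|\le CF\|x\|_*^2+\xi. \tag{15}$$

Since $f(y)=\mathbf Ef_i(y-\tilde X_i)$ and $\tilde X_i$ is centered, (14) also gives $\sup|f-f_i|\le CF\tau_i$. Combining this with (13) and (15), we obtain

$$\sum_i\mathbf E\,|f_i(y^*-\tilde X_i)-f(y^*)|\le CF. \tag{16}$$

*The law of a passing trial.* A trial passes with probability $(2\pi v)^{d/2}f(y^*)\ge cF$. Conditional on passing, $k_i$ has law

$$\pi_i^0(k)=p_i(k)\,\frac{f_i(y^*-\tilde x_i(k))}{f(y^*)}.$$

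Theorem 3(b), applied to the agents other than $i$, shows that $\pi_i$ is well defined and that $\|\pi_i-\pi_i^0\|_1$ is negligible. By (16),

$$\sum_i\|\pi_i-p_i\|_1\le C. \tag{17}$$

*The location of $y^*$.* Differentiate the characteristic function of $V$ by the product rule and invert. This gives the identity

$$y\,f(y)=\sum_i\mathbf E\big[\tilde X_if_i(y-\tilde X_i)\big]+\sum_h\lambda_hh\,\big(f(y-h)-f(y)\big)-v\nabla f(y).$$

We bound the three terms at $y=y^*$. The first is $O(F)$ by (16), since the $\tilde X_i$ are bounded and centered. The second is $O(MF)$ by (13) and (15). For a unit vector $x$ we have $\|x\|_*^2\le1/v$, so (14) and (15) give $|\langle\nabla f(y^*),x\rangle|\le CF/v+\xi$. The third term is thus $O(F)$. Dividing by $f(y^*)$ gives

$$\|y^*\|_\infty\le CM\le\rho/4.$$

*Proof of (a).* In an unconditioned trial the agents redraw independently. Agent $i$ does so with probability

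$$\sum_kp_i(k)\big(1-p_i(k)/\pi_i(k)\big)^+\le\|\pi_i-p_i\|_1.$$

By (17) and Chernoff's bound, the probability of more than $L$ redraws is negligible. Each coordinate of $Z_\lambda$ has variance $O(\rho^2/L)$ and jumps of size at most $M=O(\rho/L)$. By Bernstein's inequality, the probability that $\|Z_\lambda\|_\infty>\rho/4$ is also negligible.

Outside these two events, a capacity violation and (12) force some coordinate of $\sum_i\tilde x_i(k_i)$ to exceed $\rho-L\ge3\rho/4$. The trial then passes with probability at most $\exp(-\rho^2/(32v))$, which is negligible.

*Proof of (b).* By (a) and $QF\ge cL$, except with negligible probability some trial passes and the first passing trial is returned. In that trial $k_i$ has law $\pi_i^0$. The rule that produces $k_i'$ from $k_i$ maps $\pi_i$ exactly to $p_i$, and $\pi_i^0$ is negligibly close to $\pi_i$. □

**Theorem 5.** *The algorithm in Figure 2 is $(\varepsilon,\delta)$-private.*

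*Proof.* Fix $i$ and the objectives of the other agents. Consider the auxiliary sequence

$$O^s=G(p_i^s)+\zeta^s,$$

whose initial term does not depend on the input. We show that $O$ is differentially private, and then that $\mathcal V_{-i}$ can be simulated from $O$.

*Privacy of $O$.* The outcomes of ***PickBundles*** never enter the learners. By induction, $O^0,\dots,O^{s-1}$ therefore determine the announcements in Line 1 and the kinds of steps through step $s$, as well as the other agents' distributions through step $s$. Together with agent $i$'s objectives, they also determine $p_i^0,\dots,p_i^s$. We have

$$O^s-O^{s^-}=\mu_s+g^s,\qquad\mu_s=G(p_i^s)-G(p_i^{s^-}).$$

After the algorithm stops, extend $O$ to length $S$ by taking $\mu_s=0$.

Let $\mu_s'$ be the corresponding function of the same history when agent $i$ has a different sequence of objectives. For every history, both $(\mu_s)$ and $(\mu_s')$ come from runs of the learner. Theorems 2 and 3(a) give

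$$\sum_s\|\mu_s-\mu_s'\|_2^2\le\Delta^2:=4\cdot\frac{36d}N\cdot5(J+2)A=O(L^2\ln n).$$

We use this pathwise bound as in individual privacy accounting [6]. Under the first input, the log-likelihood ratio of $O$ is

$$\frac1{\sigma^2}\sum_s\langle\mu_s-\mu_s',g^s\rangle+\frac1{2\sigma^2}\sum_s\|\mu_s-\mu_s'\|_2^2.$$

The first term is a martingale with conditionally Gaussian increments and total conditional variance at most $\Delta^2/\sigma^2$. With probability at least $1-\delta/2$, the log-likelihood ratio is therefore at most

$$\frac\Delta\sigma\sqrt{2\ln(2/\delta)}+\frac{\Delta^2}{2\sigma^2}=O(\varepsilon/C_0)\le\varepsilon.$$

Hence $O$ is $(\varepsilon,\delta/2)$-differentially private.

*Simulation of the view.* Given $O$ and the others' objectives, a simulator reproduces everything outside the trials exactly. In each trial it draws the other agents' random bits. It then announces "accept" with probability

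$$(2\pi v)^{d/2}\,\hat f_{\Lambda-\sum_{j\ne i}a(p_j)}\Big(y^*-\sum_{j\ne i}\tilde x_j(k_j)\Big), \tag{18}$$

clipped to $[0,1]$. This uses no information about agent $i$ beyond $O$.

To compare with the real run, fix $g^1,\dots,g^S$ such that $\mathcal E$ holds. Condition on the earlier trials and on the others' random bits in the current trial, and average over the fresh variables $k_i$ and $Z_\lambda$. The probability of passing is $(2\pi v)^{d/2}$ times the density of $\tilde X_i+Z_\lambda+U$ at the argument in (18). By (12),

$$\Lambda-\sum_{j\ne i}a(p_j)=\lambda+a(p_i).$$

Theorem 3(b) with $I=\{i\}$ shows that this probability differs negligibly from (18). By Theorem 4(a), the capacity test changes the announcement of a trial with negligible probability.

There are at most $TQ$ trials, and $\mathcal E$ fails with negligible probability. The real and simulated views are thus within total variation distance $\delta/10$ on every input. Since the simulated view is a post-processing of $O$, (4) holds with additive term $\delta/2+(1+e^\varepsilon)\delta/10\le\delta$. □

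It remains to bound the regret. The same argument shows that the correction steps do not exhaust the limit $S$.

**Theorem 6.** *The algorithm in Figure 2 has reserve $R$ and satisfies (5). In particular, reserve $R_0=O(N\ln^{d+4}(n)/\varepsilon)$ gives expected regret $O(K\sqrt T\ln n)$.*

*Proof.* Let $(k_i^*)$ attain $\mathrm{OPT}$, and let $\mathrm{OPT}_t$ be its value at iteration $t$. With $\mathbf e_k$ denoting the point mass at $k$, put

$$\gamma=(1-2\eta)\frac\kappa K,\qquad b_i=p^0+\gamma(\mathbf e_{k_i^*}-\mathbf e_0).$$

Then $b_i\in\mathcal P$, because $\gamma\le1-2\eta\le1-\beta|\mathcal X|$. The total expected demand of the $b_i$ for any resource is at most

$$\gamma K+m\beta|\mathcal X|N\le(1-2\eta)\kappa+1,$$

and their total value at iteration $t$ is at least $\gamma\,\mathrm{OPT}_t$.

If $k_i^*=0$, then $b_i=p^0$. Otherwise only the coordinates $k_i^*$ and $0$ contribute to $D(b_i\|p^0)$, by at most $|k_i^*|\ln(1/\beta)$ and $1$ respectively.

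Let $\bar r_s$ be the sum over all agents of the summand in (6), with comparators $b_i$. Since $\sum_i|k_i^*|\le dK$, Theorem 2 gives

$$\sum_s\bar r_s\le P:=\frac{(J+1)\,dK\,(1+\ln(1/\beta))}\eta=O(K\sqrt T\ln n). \tag{19}$$

Assume $\mathcal E$. At a correction step for resource $j$, the true expected demand $Y_j$ exceeds $K+R-N(\rho+2\alpha)=\kappa+4$. Hence

$$\bar r_s\ge(1-2\eta)Y_j-(1-2\eta)\kappa-1\ge1. \tag{20}$$

At the allocation step serving iteration $t$, let $\mathrm{val}_t=\sum_i\langle z_i^t,p_i^{s-1}\rangle\le mdN$. Then

$$\bar r_s\ge\gamma\,\mathrm{OPT}_t-(1+2\eta)\,\mathrm{val}_t. \tag{21}$$

By (19)–(21), there are at most $P+2mdNT$ correction steps. The total number of steps is thus $O(n^2)$, which is less than $S$, so all $T$ iterations are served.

Dropping the positive terms (20) from (19) gives

$$(1+2\eta)\sum_t\mathrm{val}_t\ge\gamma\,\mathrm{OPT}-P.$$

We have $\gamma/(1+2\eta)\ge1-4\eta-(R_0-R)/K$ and $\mathrm{OPT}\le dKT$. Therefore

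$$\mathrm{OPT}-\sum_t\mathrm{val}_t\le P+4\eta dKT+dT(R_0-R).$$

Conditional on Gaussian noise for which $\mathcal E$ holds, Theorem 4(b) shows that the expected payoff at iteration $t$ differs negligibly from $\mathrm{val}_t$. The failure of $\mathcal E$ adds at most $dKT\Pr[\mathcal E^c]$ to the regret, which is also negligible. Fixing $C_0$ now gives (5). □

## 5 Generalization of the Problem Structure

The assumption that $d$ is fixed was needed only for rounding. For divisible resources, the method applies to any number of constraints.

Consider the packing model of [10] with values that change over time. Each agent has a finite menu $\mathcal X$ of at least two options. Option $k$ consumes $B_i(k)\in[0,1]^d$ and has value $z_i^t(k)\in[0,1]$. A null option $0$ consumes nothing and has no value. Agents may receive convex combinations of options, and every resource has supply $K\ge1$. Privacy now covers $B_i$ as well as the whole sequence $z_i^1,\dots,z_i^T$.

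**Theorem 7.** *Let $n=2mKTd|\mathcal X|/(\varepsilon\delta)$. There is $R_0=O(\sqrt d\,\ln^3(n)/\varepsilon)$ such that, for every $R\ge0$, some $(\varepsilon,\delta)$-private algorithm with reserve $R$ has regret*

$$O\Big(m\sqrt T\ln n+\frac{mT}K(R_0-R)^+\Big)$$

*against the best fixed fractional allocation. The constants are absolute.*

*Proof.* Use $w_k=1$ and $\beta=1/(mT|\mathcal X|)$. The proof of Theorem 2 used only $1\le w_k\le W$, so it still applies. Multiply $\sigma$ and $\alpha$ by $\sqrt d$, and set $R_0=2\alpha+5$. The trivial cases are handled as before. Agent $i$ contributes

$$G_i(p)=\sum_k(p_k-p_k^0)B_i(k).$$

A correction step occurs when coordinate $j$ of the announced sum exceeds $K+R-\alpha-1$, and it uses payoffs $-B_i(k)_j$. An allocation step assigns the distributions $p_i^{s-1}$ themselves. If their total load violates the capacity, the aggregator cancels that iteration's allocation.

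In each coordinate, the true load exceeds $\sum_iG_i$ by an amount in $[0,1]$. On $\mathcal E$, therefore, no allocation is cancelled, and the load at a correction step exceeds $\kappa+4$.

We have $G_i(p^0)=0$, and (11) gives $\|G_i(p)-G_i(q)\|_2^2\le4d\,D(p\|q)$. The first part of the proof of Theorem 5 thus applies with the enlarged $\sigma$. On $\mathcal E$ the view is a fixed function of $O$, so the algorithm is private.

For an optimal fractional allocation $(x_i^*)$, use $b_i=p^0+\gamma(x_i^*-\mathbf e_0)$ in the proof of Theorem 6. Here $D(b_i\|p^0)\le\ln(1/\beta)$, so $P=O(m\sqrt T\ln n)$. Inequalities (20) and (21) are unchanged, and $\mathrm{val}_t\le m$ and $\mathrm{OPT}\le mT$. The stated bound follows. □

With $R=0$, the privacy term is $\tilde O(m\sqrt d/(K\varepsilon))$ per iteration. This is the trade-off between supply and accuracy that Huang and Zhu [10] obtain for a single private packing problem and prove optimal up to logarithms.

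## 6 Conclusions

Hiding an agent's entire history costs, per iteration, only a polylogarithmic factor more than hiding its data in one allocation. A reserve of $\tilde O(N/\varepsilon)$ units restores the $\tilde O(K\sqrt T)$ regret of [13], without concavity and with several coupling constraints.

The algorithm relies on a trusted aggregator of sums and uses polynomially many summations. We have not optimized that number or the powers of the logarithms. It remains open whether the same bounds hold with $\delta=0$, and whether the $\sqrt d$ dependence of Theorem 7 can be attained with integral allocations.
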